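# Bubbles and arbitrary cycles in group choice dilemmas on hypergraphs with communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolutionary model of group choice dilemmas of Civilini, Anbarci and Latora, the mean-field fraction of groups taking a risk relaxes to the Nash equilibrium. We determine how much of this survives on random hypergraphs with finitely many communities and large but bounded degrees, for size-independent payoffs and simple or two-thirds majority voting. Away from consensus, the fraction must keep returning to its Nash value. This is the only restriction on its cycles. A continuous periodic signal with values in (0,1) can be followed to any accuracy, on some such hypergraph and from a suitable initial state, for a time exponential in the population size, if and only if it takes the Nash value. Outside an arbitrarily small fraction of the time, the population can also follow approximate solutions of any flow trapped in a box. In these examples all agents have the same hyperdegree and selection is arbitrarily weak. A simpler example produces recurrent bubbles from a homogeneous start, while another hypergraph with the same hyperdegree, group size and co-membership distributions settles near the Nash equilibrium.

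---

*Bubbles* are episodes in which almost everybody takes a risk that no longer pays, until the population abruptly retreats to safety. They are among the motivations of the model of Civilini, Anbarci and Latora [1], in which groups vote between a risky and a safe option while their members imitate successful co-members. The results of that model are, however, stationary. In mean field, the fraction $z$ of risky groups converges to a Nash equilibrium (NE) $z^*$. Simulations on random hypergraphs agree with this when the co-membership degree has a finite second moment, and show herding when it does not. Reference [1] therefore proposes degree and group size distributions as indicators of radical behaviour.

Work on related models also points towards convergence. Weak selection on large, well-mixing graphs leads to the replicator equation [2], and anti-coordination games on scale-free networks have a long-lived state near its rest point [3]. Como, Fagnani and Zino proved global convergence of imitation for potential games on connected undirected community networks [4]. Oscillations have been obtained by inserting a delay [5] or by letting the hypergraph evolve [6]. Arbitrarily complicated dynamics is known for competing species [7], for matrix games [8] and for diffusion with a nonlocal term [9], but there the interactions themselves are designed.

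In this Letter we fix the two-strategy game of Ref. [1] and design only a static, undirected hypergraph, the strength of selection and the initial state. For hypergraphs with communities and large degrees, we show that one feature of the mean-field solution survives: $z$ keeps returning to $z^*$. We then construct examples showing that its cycles obey no other restriction. The proofs are in the Supplemental Material (SM). They use the fluid-limit method [10], the representation of a delay by a linear chain [11], and ideas from Boolean delay equations [12].

**Model.** Each of $M$ agents is either tempted (state 1) or not (state 0). A group of size $q$ takes the risk when at least $m_q$ members are tempted. Throughout, either $m_q=\lfloor q/2\rfloor+1$ (simple majority) or $m_q=\lceil 2q/3\rceil$ (two-thirds majority).

A safe group earns $S$. Among the $zN$ risky groups, out of $N$ in total, $\lfloor\theta N\rfloor$ winners are drawn uniformly at each step (all of them, if there are fewer). Winners earn $T-C$ and the other risky groups earn $S-C$. An agent's payoff $\pi_i$ is the sum of the payoffs of its groups. This is the case $\beta=\zeta=0$, $w_p=\theta/z$ used in the main figures of Ref. [1]. For large $N$, the expected advantage of the risky option and its zero are

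$$u(z)=(T-S)\min\{1,\theta/z\}-C,\qquad z^*=\theta(T-S)/C. \tag{1}$$

We assume $0<\theta<z^*<1$. At each step a uniformly chosen agent $i$ picks a uniformly chosen co-member $j$ and copies it with probability $[1+e^{-w_F(\pi_j-\pi_i)}]^{-1}$. One unit of time is $M$ steps.

We describe community structure by a *template*. It consists of finitely many classes $a$, with population shares $\mu_a>0$, and finitely many group types $\tau$, with densities $\nu_\tau>0$. A type is a list of at least two seats, each assigned to a class. All parameters are rational.

Given a degree scale $D$, we create $DM\nu_\tau$ groups of type $\tau$ and fill their seats by the configuration model (SM, Sec. I). An agent of class $a$ then has hyperdegree $Dk_a$ and co-membership degree $Dh_a$, and a fraction $P_{ab}$ of its co-members lie in class $b$. The template is *connected* if $P$ is irreducible. We write $w_F=w/D$.

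The *composition* $x$ lists the fractions $x_a$ of tempted agents in the classes. Let $F_\tau(x)$ be the probability that type $\tau$ votes for the risk when its seats are tempted independently with these probabilities. Define

$$Z(x)=\frac{\sum_\tau\nu_\tau F_\tau(x)}{\sum_\tau\nu_\tau},\qquad Y_a^s(x)=\frac1{\mu_a}\sum_\tau\nu_\tau\!\!\sum_{\text{seats } j \text{ of class } a}\!\!F_\tau(x\mid \text{seat } j \text{ in state } s). \tag{2}$$

For large $D$, an agent of class $a$ in state $s$ typically earns about $D\pi_a^s$, where $\pi_a^s=Sk_a+u(Z)Y_a^s$. With $g(y)=(1+e^{-wy})^{-1}$, the composition approximately obeys

$$\dot x_a=V_a(x):=\sum_bP_{ab}\Big[(1-x_a)x_b\,g(\pi_b^1-\pi_a^0)-x_a(1-x_b)\,g(\pi_b^0-\pi_a^1)\Big]. \tag{3}$$

Our results concern the stochastic model itself. We say that a template, with a value of $w$ and a composition $x^0$, *sustains* a property of $z(t)$ if the following holds. For every sufficiently large $D$ there is $c>0$ such that, with probability tending to one as $M\to\infty$, the property holds for $0\le t\le e^{cM}$. The initial state may be any configuration whose composition lies in a fixed neighbourhood of $x^0$. The values of $D$ and $M$ are restricted to those making all counts integers.

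Since $D$ is fixed before $M$ grows, degrees and group sizes are bounded, and all their moments are finite.

**Results.** We begin with the constraint that every connected template obeys.

*Theorem 1 (Return to the NE).* For every connected template and every $w>0$, each solution of Eq. (3) other than the consensus states $\mathbf 0$ and $\mathbf 1$ satisfies

$$\liminf_{t\to\infty}Z(x(t))\le z^*\le\limsup_{t\to\infty}Z(x(t)).$$

Moreover, for each $\delta>0$ there is $t_0$ such that, from any composition, the template sustains the following: $z$ never stays in $[\delta,z^*-\delta]$, or in $[z^*+\delta,1-\delta]$, throughout an interval of length $t_0$.

At large degree, a stationary deviation from the NE is thus possible only at consensus. Convergence can nevertheless fail completely, even from the homogeneous random start used in Ref. [1].

*Theorem 2 (Bubbles).* Let $u_+=u(0)$ and $u_-=-u(1)$. Fix $\delta>0$ and $x_0\in(0,1)$ with $3x_0^2-2x_0^3\ne z^*$. There are $w\le\delta$ and two connected templates with the following properties.

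1. In both, every agent has hyperdegree $D$. They have the same group size distribution and the same co-membership degree distribution.
2. From $x^0=x_0\mathbf 1$, after a transient independent of $M$, the first sustains an alternation of booms, with $z\ge1-\delta$, and crashes, with $z\le\delta$. In a suitable time unit, their durations are within $\delta$ of $1+u_+/u_-$ and $1+u_-/u_+$ respectively, and the transitions last at most $\delta$.
3. From the same composition, after a transient independent of $M$, the second sustains $|z-z^*|\le\delta$.

No criterion based on these three distributions can therefore decide whether the population approaches the NE. As $\delta\to0$, booms occupy a fraction

$$\frac{u_+}{u_++u_-}=\frac{z^*-\theta}{z^*(1-\theta)} \tag{4}$$

of the time. Take $\theta=0.01$, as in Ref. [1], and a NE at which 10% of the groups take the risk. Almost all groups then take it about 91% of the time.

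The mechanism relies on groups of different sizes. A group of size $q$ counts once in $z$ but creates $q(q-1)/2$ co-membership links. A few large groups can thus control who imitates whom while contributing almost nothing to $z$. In the first template, one community reacts to payoffs, and its opinion travels along a chain of communities. It reaches the bulk of the groups only after a delay, and the population overshoots.

The same mechanism gives a converse to Theorem 1.

*Theorem 3 (Arbitrary signals).*

(a) Let $\bar z:\mathbb R\to(0,1)$ be continuous with period 1. The following are equivalent.

- The signal $\bar z$ takes the value $z^*$.
- For every $\delta>0$, some connected template, $w>0$ and $x^0$ sustain $|z(t)-\bar z(\phi(t))|\le\delta$. Here $\phi$ is a continuous piecewise linear phase with $|\dot\phi-1|\le\delta$ in a suitable time unit.

(b) Let $f$ be a continuous vector field on $[0,1]^\ell$, with $f_i>0$ where $v_i=0$ and $f_i<0$ where $v_i=1$. Let $v^0\in(0,1)^\ell$. For every $\delta>0$, some connected template, $w>0$ and $x^0$ sustain the following, in a suitable time unit. There is a path $v(t)$ with $|v(0)-v^0|\le\delta$ and $|\dot v-f(v)|\le\delta$ almost everywhere, such that in every unit interval $|z(t)-v_1(t)|\le\delta$ outside a set of measure $\delta$.

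In both constructions, every agent has hyperdegree $D$ and $w\le\delta$.

Part (b) covers multistable and chaotic flows. By Theorem 1, its exceptional times cannot in general be removed.

The theorem also settles the range of possible incomes. The mean group payoff is $S+zu(z)$, which equals $S$ at the NE. Its minimum is $S-C(1-z^*)$, at $z=1$, and its maximum is $S+\theta(T-S-C)$, at $z=\theta$. Choosing a flow with one stable point in (b) holds $z$ near any prescribed level for nearly all of the time. The time-averaged income can therefore approach any value between the worst outcome and the social optimum.

In conclusion, on hypergraphs with communities and large degrees, the Nash equilibrium of a group choice dilemma is a value that the population must revisit, and it places no other constraint on cycles. Our examples are existence results. Their group sizes and degrees are very large and have not been optimized, and Theorem 3 uses a designed initial composition. Theorem 1 takes $D$ large for a fixed template, so it does not cover the sparse scale-free hypergraphs simulated in Ref. [1]. It remains open how much community structure is needed for bubbles at realistic group sizes.

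---

# Supplemental Material

## I. Construction of the hypergraphs and derivation of Eq. (3)

For each seat of class $a$ in type $\tau$, give every agent of that class $D\nu_\tau/\mu_a$ stubs. Match these stubs to the $DM\nu_\tau$ groups of the type by a uniform permutation, independently for different seats.

An agent may receive two seats in one group, or two agents may meet twice. The expected number of such defects is $O(1)$ as $M\to\infty$. Each can be removed, without creating another, by exchanging an offending occupant with the occupant of the same seat in a distant, defect-free group of the same type. We make these repairs. With probability tending to one, they affect at most $\sqrt M$ groups.

Let $E_{ab}$ be the sum over $\tau$ of $\nu_\tau$ times the number of ordered pairs of distinct seats of classes $(a,b)$. Then

$$E_{ab}=E_{ba},\qquad \mu_ah_a=\sum_bE_{ab},\qquad P_{ab}=E_{ab}/(\mu_ah_a).$$

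Also, $\mu_ak_a$ is the total density of seats of class $a$.

We use the maximum norm. An *$\varepsilon$-solution* of $\dot x=V(x)$ is a Lipschitz path in the unit cube with $|\dot x-V(x)|\le\varepsilon$ almost everywhere.

**Lemma 1.** Fix a template, $w$ and $\varepsilon>0$. For every large $D$ there is $c>0$ such that, with probability tending to one, the hypergraph has the following property. From any configuration, with probability at least $1-e^{-cM}$, some $\varepsilon$-solution of Eq. (3) starts at the initial composition and satisfies $|z(t)-Z(x(t))|\le\varepsilon$ for all $t\le e^{cM}$.

*Proof.* We use Azuma's inequality [13]: a martingale with $n$ increments bounded by $b$ moves by more than $y$ with probability at most $2\exp(-y^2/2nb^2)$. Constants below depend only on the game, the template and $w$.

Fix a type of size $q$ with seat classes $a_1,\dots,a_q$, and subsets $U_j$ of these classes. We claim that the number of its groups having seat $j$ occupied from $U_j$ for every $j$ is

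$$DM\nu_\tau\prod_j\frac{|U_j|}{\mu_{a_j}M}+O(M\sqrt D), \tag{S1}$$

simultaneously for all choices of the subsets.

Before the repairs, the first term is the expectation. Exposing the $q$ permutations entry by entry gives a martingale with $qDM\nu_\tau$ increments bounded by 2. A deviation $bM\sqrt D$ therefore has probability at most $2\exp(-b^2M/8q\nu_\tau)$. For a large constant $b$, this beats the union bound over at most $2^{qM}$ choices. The repairs change the count by $o(M)$, which proves (S1).

Now take any configuration $X$, with composition $x$. Summing (S1) over the states of the seats gives $z=Z(x)+O(D^{-1/2})$. It also shows that the number of ordered co-member pairs with classes $(a,b)$ and states $(0,1)$ is $DME_{ab}(1-x_a)x_b+O(M\sqrt D)$, and likewise for states $(1,0)$.

Let $Y_i$ count the risky groups containing $i$. For any set $U$ of agents of class $a$ in state $s$, (S1) gives

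$$\sum_{i\in U}Y_i=D|U|\,Y_a^s(x)+O(M\sqrt D).$$

Apply this separately to the agents with positive and with negative deviations. We obtain

$$\sum_i\big|Y_i/D-Y_{a(i)}^{X_i}(x)\big|=O(M/\sqrt D).$$

The number of winning groups containing $i$ is hypergeometric, with variance $O(D)$, and $u$ is Lipschitz. Hence, for large $M$,

$$\sum_i\mathbb E\big|\pi_i/D-\pi_{a(i)}^{X_i}\big|=O(M/\sqrt D).$$

Each agent has $O(D)$ co-members and $g$ is Lipschitz. The expected change of $x$ in one step is therefore $M^{-1}[V(x)+O(D^{-1/2})]$, uniformly in $X$.

Finally, interpolate the composition linearly over blocks of $\lfloor\Delta M\rfloor$ steps. Within a block, $x$ changes by $O(\Delta)$. By Azuma's inequality, the martingale part exceeds $\varepsilon\Delta/3$ with probability at most $e^{-c'M}$, for some $c'>0$. Choose $\Delta$ small and $D$ large. A union bound over the blocks up to time $e^{cM}$, with $c$ small, completes the proof. ∎

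It is thus enough to prove our statements for all $\varepsilon$-solutions on $[0,\infty)$, for some $\varepsilon>0$.

## II. Return to the Nash equilibrium

The quantity

$$I_a:=Y_a^1-Y_a^0=\frac1{\mu_a}\sum_\tau\nu_\tau\frac{\partial F_\tau}{\partial x_a}$$

measures how often an agent of class $a$ casts the deciding vote. It is nonnegative, and positive in the open cube. Rewrite Eq. (3) as

$$V_a=\sum_bP_{ab}\Big\{g(\pi_b^0-\pi_a^1)(x_b-x_a)+(1-x_a)x_b\big[g(\pi_b^1-\pi_a^0)-g(\pi_b^0-\pi_a^1)\big]\Big\}. \tag{S2}$$

The two arguments in the square bracket differ by $u\,(I_a+I_b)$. Consequently $\min_ax_a$ is nondecreasing while $u\ge0$, and $\max_ax_a$ is nonincreasing while $u\le0$.

*Proof of Theorem 1.* By irreducibility, a solution other than $\mathbf 0$ and $\mathbf 1$ lies in the open cube for all $t>0$.

Suppose that $\limsup Z<z^*$. Then $\min_ax_a$ is eventually nondecreasing, and has a limit $m>0$. On the $\omega$-limit set, which is invariant, we have $\min_ax_a=m$ and $u>0$. Also $m<1$, since $Z(\mathbf 1)=1$.

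Take a point of this set and a class with $x_a=m$. Along the complete orbit through the point $x_a\ge m$, so $V_a=0$. Every term of (S2) is nonnegative there, so every term vanishes. Hence $x_b=m$ whenever $P_{ab}>0$, and by connectivity $x=m\mathbf 1$. But then the square bracket in (S2) is strictly positive, a contradiction. The same argument with the maximum excludes $\liminf Z>z^*$.

For the second statement, suppose that there were $\varepsilon$-solutions with $\varepsilon\to0$ keeping $Z$ in $[\delta/2,z^*-\delta/2]$ for times tending to infinity. By the Arzelà–Ascoli theorem, an exact solution would stay there forever. This contradicts the first statement. The upper interval is treated in the same way, and Lemma 1 completes the proof. ∎

## III. Circuits of communities

A *circuit* has finitely many classes, each either *active* or *passive*, and equations

$$\dot x_a=\sum_bA_{ab}(x_b-x_a)+u(\Psi(x))\,x_a(1-x_a)R_a(x). \tag{S3}$$

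Its ingredients are as follows.

- The copy rates $A_{ab}\ge0$ form an acyclic directed graph.
- For passive $a$, $R_a=0$.
- For active $a$, $R_a=\sum_\tau\lambda_\tau\,\partial F_\tau/\partial x_a$ with $\lambda_\tau\ge0$. The sum runs over *gate types* whose only active class is $a$.
- The output $\Psi=\sum_\tau p_\tau F_\tau$ is a convex combination over *output types* having only passive seats.

**Lemma 2.** Given a circuit and $\varepsilon>0$, for every sufficiently small rational $w>0$ there are $\kappa>0$ and a connected template on the same classes, with all $k_a=1$, such that on the whole cube $|Z-\Psi|\le\varepsilon$ and $V/\kappa$ is within $\varepsilon$ of the right side of (S3).

*Proof.* We may assume that all coefficients are rational. Multiplying all $\mu_a$ and $\nu_\tau$ by one constant does not change Eq. (3), so we do not normalize them.

Let $1/\rho$ be a large integer and $w\le\rho$. Put $\kappa=w\rho/2$ and $Q'=\rho^{-3}$, and take an integer $\Lambda\ge Q'/\kappa^2$. Choose integers $H_a\ge1$ with $H_b>H_a$ whenever $A_{ab}>0$. Set $\mu_a=\rho^2$ for active classes and $\mu_a=1$ for passive ones. Use the following types, with $Q$ chosen last.

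| Type | Density |
|---|---|
| gate type $\tau$ | $\rho^3\lambda_\tau$ |
| output type $\tau$ | $\rho^2p_\tau$ |
| a pair, for every two classes | $\rho^5$ |
| $2Q$ seats of class $a$ | $\Lambda^{H_a}/[2Q(2Q-1)]$ |
| $Q$ seats of $a$ and $Q$ seats of $b$, if $A_{ab}>0$ | $2\kappa A_{ab}\Lambda^{H_a}/Q^2$ |
| filler: $Q'$ seats of class $a$ | the value making $k_a=1$ |

The pairs make the template connected. As $Q\to\infty$, the groups of size $2Q$ contribute nothing to $k_a$, $Y_a^s$ or $Z$, so we can make these contributions as small as needed. The first three rows contribute $O(\rho)$ to each $k_a$. The filler densities are therefore positive, and they are $O(\rho^3)$.

The output types have total density $\rho^2$ and all the others $O(\rho^3)$. Hence $Z=\Psi+O(\rho)$.

By Stirling's formula, a member of a filler group is pivotal with probability $O(Q'^{-1/2})$, uniformly in $x$. Hence

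$$I_a=\rho R_a+O(\rho^{3/2}).$$

The groups of size $2Q$ dominate the links, because all the others contribute $O(Q')$ to $E$. Thus $\mu_ah_a=\Lambda^{H_a}(1+O(\kappa))$, and

$$P_{ab}=2\kappa A_{ab}+O(\kappa^2)\quad(b\ne a),\qquad P_{aa}=1-O(\kappa).$$

In particular, although links are undirected, a link used by $a$ to copy $b$ has negligible weight for $b$.

The term $b=a$ of Eq. (3) is $P_{aa}x_a(1-x_a)\tanh(wuI_a/2)$. Each other term is $P_{ab}[(x_b-x_a)/2+O(w)]$. Therefore $V/\kappa$ equals the right side of (S3) up to $O(\sqrt\rho)$. Take $\rho$ small. ∎

By Lemmas 1 and 2, after rescaling time by $\kappa$, we need only study $\varepsilon$-solutions of circuits.

**Delay lines.** Attach to an active class $c=c_0$ a chain of passive classes with $\dot c_j=n(c_{j-1}-c_j)$, for $1\le j\le n$. Prescribe a history of $c$ for $t\le0$. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of rate $n$, and start $c_j$ within $\varepsilon$ of $\mathbb E\,c(-\Gamma_j)$.

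The functions $\mathbb E\,c(t-\Gamma_j)$ solve the chain equations. By induction on $j$, an $\varepsilon$-solution differs from them by $O(\varepsilon)(1+j/n)$ at all times. The variable $\Gamma_j$ has mean $j/n$ and variance at most $1/n$. So, if $c$ has Lipschitz constant $O(\lambda)$,

$$c_{\lceil ns\rceil}(t)=c(t-s)+O(\lambda/\sqrt n+\varepsilon),\qquad 0<s\le1,\quad t\ge0. \tag{S4}$$

We call the class $c_{\lceil ns\rceil}$ the *tap* at delay $s$.

## IV. Bubbles, and a hypergraph with the same distributions

*Proof of Theorem 2.* Under both decision schemes, a triple votes for the risk with probability $F(x)=3x^2-2x^3$.

**The first template.** Take one active class $c$, whose gate type is a triple of its own members. Attach a delay line, and let the output type be a triple of class $c_n$. The circuit is

$$\dot c=\lambda\,u(F(c_n))\,c(1-c)F'(c),\qquad \dot c_j=n(c_{j-1}-c_j).$$

The homogeneous start corresponds to the constant history $x_0$. Put

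$$p=\frac1\lambda\int_{1/2}^{c}\frac{dx}{x(1-x)F'(x)}.$$

The integral diverges at both 0 and 1.

Fix a small $\sigma>0$. Take $\lambda$ so large that $|p(0)|\le\sigma$, that $p\ge\sigma$ implies $c\ge1-\sigma$, and that $p\le-\sigma$ implies $c\le\sigma$. While $|p|\le u_++u_-+1$, the variable $c$ stays in a compact subset of $(0,1)$. By (S4), for large $n$ and then small $\varepsilon$,

$$\dot p(t)=u\big(F(c(t-1))\big)+O(\sigma).$$

The slope is thus $u_++O(\sigma)$ when $p(t-1)\le-\sigma$, and $-u_-+O(\sigma)$ when $p(t-1)\ge\sigma$. It is always bounded.

Suppose that $p$ crosses zero upwards at time $r$, and that $p\le-\sigma$ on $[r-1,r-O(\sigma)]$. Then $p$ rises with slope $u_++O(\sigma)$ until time $r+1-O(\sigma)$, reaching $u_++O(\sigma)$. From time $r+1+O(\sigma)$ it falls with slope $-u_-+O(\sigma)$. Its next zero is at

$$r+1+u_+/u_-+O(\sigma).$$

Between the two zeros, $p\ge\sigma$ except within $O(\sigma)$ of the ends. The width of these end intervals depends only on the slopes $u_\pm$, so errors do not accumulate.

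The mirror hypothesis therefore holds at the new zero, and the next half-cycle lasts $1+u_-/u_++O(\sigma)$. The argument repeats indefinitely, and the bound on $|p|$ is never violated.

On $[0,1]$ the slope is $u(F(x_0))+O(\sigma)$, with $u(F(x_0))\ne0$. The first half-cycle thus has the same form and starts the induction. Since the output is $F(c(t-1))+O(\sigma)$, item 2 follows.

**The second template.** Start from the template that Lemma 2 gives for this circuit. Let $\nu$ be the total density of groups of size $2Q$, and let $\psi_a$ be the share of their seats held by class $a$. Replace these types by all lists $(a_1,\dots,a_{2Q})$, with densities $\nu\psi_{a_1}\cdots\psi_{a_{2Q}}$. Each agent keeps its number of groups of each size. This proves item 1.

Keep $\rho$ fixed and let $w$ be small. Take $Q$ so large that, in both templates, $Y_a^s$ and $Z$ are within $O(w)$ of polynomials $\hat Y_a^s$ and $\hat Z$ that do not depend on $w$, $\Lambda$ or $Q$. The constants below are also independent of these three parameters.

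At least half of every agent's links come from groups of size $2Q$, so now $P_{ab}\ge\psi_b/2$. Moreover,

$$V_a=\tfrac12\sum_bP_{ab}(x_b-x_a)+O(w).$$

Along a $w^2$-solution, the spread $\Delta=\max_ax_a-\min_ax_a$ therefore obeys $\dot\Delta\le-\Delta/4+O(w)$. From a start within $w$ of $x_0\mathbf 1$, it remains $O(w)$.

Let $\bar x$ be the mean of the $x_a$ with weights $\mu_ah_a$. Using the symmetry of $E$ and $k_a=1$,

$$\dot{\bar x}=\frac{\sum_{a,b}E_{ab}(1-x_a)x_b\tanh[wu(Y_b^1-Y_a^0)/2]}{\sum_{a,b}E_{ab}}+O(w^2)=\frac w2\,\bar x(1-\bar x)\,u\big(\hat Z(\bar x\mathbf 1)\big)\,\bar I+O(w^2).$$

Here $\bar I$ is a weighted mean of the values $(\hat Y_a^1-\hat Y_a^0)(\bar x\mathbf 1)$. Because of the filler groups, it is bounded below on compact subsets of $(0,1)$.

The function $\hat Z(\bar x\mathbf 1)$ increases strictly from 0 to 1. For small $w$, the mean $\bar x$ therefore enters any prescribed neighbourhood of the root of $\hat Z=z^*$ within time $O(1/w)$, and stays there. This proves item 3. ∎

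## V. Arbitrary signals

*Proof of Theorem 3.* Necessity in (a) follows from Theorem 1. Indeed, a signal that avoids $z^*$ lies in $[2\delta,z^*-2\delta]$ or in $[z^*+2\delta,1-2\delta]$ for some $\delta>0$.

For the two constructions we build a square-wave clock that reacts to payoffs only during two short windows per cycle. The output is read from delayed copies of the clock. We may assume that $\delta$ is small.

### A. The target

Let $[y]$ denote $y$ clipped to $[0,1]$. We aim for the output

$$\Xi(\phi,v)=[K(\phi)+v_1],$$

where $K$ is a real trigonometric polynomial of period 1. In case (a) there are no variables $v$, and the term $v_1$ is omitted. We require, for some irrational $d\in(0,1)$, that

$$z_-:=\Xi(0,v)<z^*<\Xi(d,v)=:z_+$$

with $z_\pm$ independent of $v$.

In case (a), $\bar z$ takes the value $z^*$. Hence some $K$ within $\delta/4$ of $\bar z$ takes values on both sides of $z^*$. These are open conditions, so we can shift the origin of $\phi$ and choose $d$ irrational.

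In case (b), take $d=1/\sqrt2$. Choose $K$ with $K(0)\le-2$, $K(d)\ge2$, and $|K|\le\delta/4$ outside a set of measure $\delta/4$ per period. We encode $v_i$ by a class $y_i$, through $v_i=2y_i-1/2$. By the Weierstrass theorem, there are polynomials $f_i^\pm$ with nonnegative coefficients such that

$$\big|2y_i(1-y_i)\big(f_i^+(y)-f_i^-(y)\big)-f_i(v)\big|\le\delta/4\quad\text{on }[1/4,3/4]^\ell. \tag{S5}$$

In this section, $u_+=u(z_-)>0$ and $u_-=-u(z_+)>0$.

Let $c^*$ be the periodic function equal to 1 on $[0,d)$ and to 0 on $[d,1)$. Since $d$ is irrational, none of its Fourier coefficients vanishes. Dividing Fourier coefficients, and then adding a constant, gives a trigonometric polynomial $\omega>0$ and a number $K_0$ with

$$\int_0^1\omega(s)\,c^*(\phi-s)\,ds=K(\phi)+K_0. \tag{S6}$$

### B. The circuit

The active classes are the clock $c$, the classes $y_i$, and two classes $e$ and $o$ that will stay near 1 and 0 respectively. The clock has a delay line. Each other active class has a passive copy, marked by a bar, that follows it at rate 1.

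Given any list of passive seats, we can pad it with seats of $\bar e$ and $\bar o$. Both $m_q$ and $q-m_q$ tend to infinity with $q$. So, for any $j$, padding gives each of the following when $\bar e=1$ and $\bar o=0$:

- an output type with $F_\tau=\Pr(\text{at least } j \text{ listed seats are tempted})$;
- a gate type with one active seat, which is pivotal with probability $\Pr(\text{exactly } j \text{ listed seats are tempted})$.

For other values of $\bar e$ and $\bar o$, the error is $O(1-\bar e+\bar o)$.

**Output.** If $X$ counts the tempted seats in a list of length $k$, convex combinations of output types give $\mathbb E\,\Phi(X/k)$ for any nondecreasing $\Phi:[0,1]\to[0,1]$. By the law of large numbers, they uniformly approximate any continuous nondecreasing $[0,1]$-valued function of a positive linear combination of passive classes.

Fix a small $\delta_1>0$ and a large $J$. Using taps for the delayed values, choose $\Psi$ within $\delta_1/4$ of

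$$\Big[\frac1J\sum_{j=1}^J\omega(j/J)\,c(t-j/J)-K_0+\big(2\bar y_1-\tfrac12\big)\Big]. \tag{S7}$$

The last term is omitted in case (a).

**Gates.** Fix $\eta\ll1/J$. Let $\mathcal S_\uparrow\subset[\eta,1-d]$ and $\mathcal S_\downarrow\subset[\eta,d]$ be grids that contain the endpoints and have mesh at most $\min(d,1-d)/2$. Define

$$G_\uparrow(t)=\prod_{s\in\mathcal S_\uparrow}\big(1-c(t-s)\big),\qquad G_\downarrow(t)=\prod_{s\in\mathcal S_\downarrow}c(t-s).$$

These are the gates "no listed tap is tempted" and "all listed taps are tempted". Set

$$R_c=\lambda(G_\uparrow+G_\downarrow),\quad R_e=G_\uparrow,\quad R_o=G_\downarrow,\quad R_{y_i}\simeq\alpha\big(G_\uparrow f_i^+(\bar y)+G_\downarrow f_i^-(\bar y)\big). \tag{S8}$$

The product of $G_\downarrow$ and a monomial in $\bar y$ is again an "all tempted" gate.

For the product of $G_\uparrow$ and a monomial of degree $k$, list the $k$ seats of the monomial, list each tap of $\mathcal S_\uparrow$ a total of $k+1$ times, and ask for exactly $k$ tempted seats. This gives the required product when all taps equal 0 or 1. Otherwise the error is at most a constant times the largest distance of a tap from $\{0,1\}$. This is the meaning of $\simeq$ in (S8).

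**Order of the parameters.** After $K$ and $f^\pm$, we choose in turn $\delta_1$, $1/J$, the output types, $\eta$, $\alpha$, a tolerance $\sigma$, $1/\lambda$, $1/n$ and $\varepsilon$. Each number is sufficiently small given the earlier choices.

Put $p=\lambda^{-1}\ln[c/(1-c)]$. We work up to the first failure of the bounds

$$|p|\le1,\qquad 1-e,\ 1-\bar e,\ o,\ \bar o\le\sqrt\varepsilon,\qquad y\in[1/8,7/8]^\ell, \tag{S9}$$

and will show that no failure occurs. Under (S9), Eq. (S4) lets us write

$$\dot p=u(\Psi)(G_\uparrow+G_\downarrow)+\text{error},\qquad|\text{error}|\le\sigma. \tag{S10}$$

We take $\lambda$ large enough that $|p|\ge\sigma$ puts $c$ within $\sigma$ of 0 or 1.

### C. The clock

Let $B=2\max(u_+/u_-,u_-/u_+)$. Call a history *regular* if $p$ changes sign alternately upwards at times $r_k$ and downwards at times $r_k'$, and the following two conditions hold.

- **(R1)** Both $r_k'-r_k-d$ and $r_{k+1}-r_k'-(1-d)$ lie in $[\eta/B,B\eta]$.
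- **(R2)** We have $|p|\ge\sigma$, except within $2\sigma/\min(u_+,u_-)$ of these times.

For the initial history take the following periodic function, with an upward zero at $r_0=0$. It rises with slope $u_+$ from $-\eta u_-$ to $\eta u_+$. It stays constant until time $d$ after its zero, and then falls with slope $-u_-$ to $-\eta u_-$. It stays constant until time $1-d$ after that zero, and then repeats. This history is regular.

Start the delay line accordingly. Set $e=\bar e=1$ and $o=\bar o=0$, and let $y=\bar y$ encode $v^0$. This defines $x^0$.

All taps have delay at least $\eta$, so we can proceed in time steps of length $\eta$. Suppose that the history is regular so far, and let $r_k$ be the latest upward zero.

For $0<s\le1$, the value $c(t-s)$ is within $\sigma$ of $c^*(t-r_k-s)$, unless $t-r_k-s$ is within $O(\eta)$ of a jump of $c^*$. Since $\eta\ll1/J$, only $O(1)$ terms of the sum in (S7) are exceptional, and each has weight $O(1/J)$. The Riemann sum for (S6) has error $O(1/J)$. Also $\bar y-y=O(\alpha)$. Hence

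$$|\Psi-\Xi(t-r_k,v)|\le\delta_1. \tag{S11}$$

In particular, $u(\Psi)=u_++O(\delta_1)$ when $t-r_k$ is within $O(\eta)$ of 0 or 1. Similarly, $u(\Psi)=-u_-+O(\delta_1)$ when $t-r_k$ is within $O(\eta)$ of $d$.

The grids are too fine to skip a half-cycle. Thus $G_\uparrow$ is close to 1 only when $[t-(1-d),t-\eta]$ lies in one negative half-cycle. Likewise, $G_\downarrow$ is close to 1 only when $[t-d,t-\eta]$ lies in one positive half-cycle. More precisely, up to errors $O(\sigma)$ in the values and at the endpoints,

$$G_\uparrow=1\ \text{ on }[r_{k-1}'+1-d,\ r_k+\eta],\qquad G_\downarrow=1\ \text{ on }[r_k+d,\ r_k'+\eta], \tag{S12}$$

and each gate vanishes outside its windows. By (R1), the first window is already open at $r_k$.

Equation (S10) now determines the next half-cycle.

1. From $r_k$ until $r_k+\eta-O(\sigma)$, the function $p$ rises with slope $u_++O(\delta_1)$. It reaches $\eta u_+(1+O(\delta_1))+O(\sigma)$.
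2. Until $r_k+d+O(\sigma)$, it changes by only $O(\sigma)$.
3. It then falls with slope $-u_-+O(\delta_1)$, and continues to do so until time $\eta-O(\sigma)$ after its next zero.

That zero satisfies

$$r_k'-r_k-d=\eta\,\frac{u_+}{u_-}\,(1+O(\delta_1))+O(\sigma).$$

This restores (R1), and the slopes near the two zeros restore (R2). The negative half-cycle is symmetric. The history therefore remains regular, with $|p|=O(\eta)$.

The same description gives the following integrals over each cycle $[r_k,r_{k+1}]$:

$$\int uG_\uparrow\,dt=\eta(u_++u_-)(1+O(\delta_1))+O(\sigma),\qquad \int uG_\downarrow\,dt=-\eta(u_++u_-)(1+O(\delta_1))+O(\sigma). \tag{S13}$$

The negative part of $uG_\uparrow$ and the positive part of $uG_\downarrow$ each integrate to $O(\sigma)$ per cycle.

### D. The remaining classes

By (S8),

$$\frac{d}{dt}(1-e)=-\big(uG_\uparrow+O(\sigma)\big)\,e\,(1-e)+O(\varepsilon).$$

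By (S13), the homogeneous part contracts $1-e$ by a factor $1-\Theta(\eta)$ per cycle, and expands it by at most $1+O(\sigma)$ within a cycle. Hence $1-e=O(\varepsilon/\eta)$ at all times. The same bound holds for $o$, and therefore for $1-\bar e$ and $\bar o$. For small $\varepsilon$, this is strictly better than (S9).

In case (b), the error in the last gate of (S8) integrates to $O(\alpha\sigma)$ per cycle, by (R2). During a cycle, $y$ and $\bar y$ stay within $O(\alpha)$ of $y(r_k)$. Equations (S5) and (S13) then give

$$\left|\frac{v_i(r_{k+1})-v_i(r_k)}{\alpha\eta(u_++u_-)}-f_i(v(r_k))\right|\le\frac\delta4+O(\delta_1+\alpha+\sigma/\eta)\le\frac\delta2. \tag{S14}$$

The field $f$ points strictly inward in a layer along each face of the box. For small $\delta$ and $\alpha$, the points $v(r_k)$ therefore never leave $[0,1]^\ell$. Thus (S9) never fails, and (S11) and (S14) hold for all time.

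For (a), let $\phi$ be piecewise linear with $\phi(r_k)=k$. By (R1), $\dot\phi=1+O(\eta)$. Equation (S11) gives $|\Psi-\bar z(\phi)|\le\delta/2$.

For (b), interpolate the points $v(r_k)$ linearly, and measure time in units of $[\alpha\eta(u_++u_-)]^{-1}$. By (S14) and (R1), this path satisfies $|\dot v-f(v)|\le\delta$. By (S11) and the choice of $K$, we have $|\Psi-v_1|\le\delta/2$ outside a fraction $\delta/2$ of each cycle. For small $\alpha$, a unit interval contains many cycles, so the exceptional set in it has measure at most $\delta$.

Lemmas 1 and 2 transfer both statements to the stochastic model, on hypergraphs in which every agent has hyperdegree $D$ and with $w\le\delta$. ∎
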